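# Closing and Restoring the Identifiability Gap of Independence-Based Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence-based differentiable causal discovery minimizes the joint dependence of regression residuals over graphs and neural networks together. In an identifiable additive noise model (ANM), only supergraphs of the true DAG attain zero loss. We ask whether the other graphs stay away from zero, and show that they need not. We characterize exactly when a star, in which one variable is the only parent of all others, has vanishing loss under a moment bound on the residuals. This happens with bounded residual variance in every ANM with bounded mechanisms and finite-variance noise. Bounding the network outputs restores a gap for two variables under tail and continuity conditions, but one irrelevant third variable can close it again. Finally, we show that penalizing negative covariance between each residual and its fitted value restores the gap in every dimension. With a slowly vanishing edge penalty, the resulting estimator recovers the exact DAG over growing network classes without smoothness assumptions.

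## 1. Introduction

Causal discovery aims to recover a directed acyclic graph (DAG) from observational data. Additive noise models make this possible because, under suitable conditions, only a correct graph admits regression functions with mutually independent residuals (Peters et al., 2014).

Yao et al. (2026), extending Berrevoets et al. (2025), turn this property into a training objective. They minimize the $d$-variable Hilbert–Schmidt Independence Criterion (dHSIC; Pfister et al., 2018) of the residuals over neural networks under an acyclicity constraint. They prove that every population minimizer has a graph containing the true one.

A sample, however, can only reveal that the loss is small. Learning therefore calls for an *identifiability gap*: a positive lower bound on the loss over all functions supported by a wrong graph. The finite-sample result of Yao et al. obtains one by assuming that the fitted function for each parent set converges to a fixed limit (their Assumption 3.3). This is natural for least squares, but it has not been verified for functions chosen to minimize dependence.

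In this work, we ask whether the objective itself has a gap. The obstacle is that a rapidly oscillating function of a parent behaves like fresh noise. Networks that share a parent can share this noise, and can use it to cancel dependence in the data.

**Related Works:** Regression by dependence minimization goes back to Mooij et al. (2009). Kpotufe et al. (2014) and Mooij et al. (2016) prove consistency of bivariate procedures that first estimate conditional means and then score the residuals. Nowzohour & Bühlmann (2016) optimize functions and graphs jointly by penalized likelihood. They assume Sobolev bounds on the log-densities and closed model classes, the latter to ensure a gap. These results do not cover dependence minimization over growing, noncompact classes.

Our proofs use three known ideas.

- Deterministic maps approximate random ones in distribution (see Lacker, 2018).
- Convolution can make a signed function nonnegative (Ruzsa & Székely, 1983). We borrow the use of geometric mixtures of convolution powers from that line of work; see also Pomatto et al. (2020).
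- Convolution factors can be studied through the zeros of their transforms (Linnik & Ostrovskii, 1977).

**Contributions:**

1. We give a necessary and sufficient condition for a star to have no gap, and determine the exact range of tail constraints for which it is valid (Theorem 3.1). As a consequence, the sparsity-penalized global minimizer can be wrong with probability tending to one (Corollary 3.4).
2. We show that bounding the outputs can protect a pair of variables and yet fail once an independent variable is appended (Theorem 3.3).
3. We restore the gap with one scalar penalty per node, and prove consistency of the global minimizer over growing network classes (Theorems 4.1 and 4.2).

## 2. Preliminaries

**Fits and ANMs.** Throughout, $X=(X_1,\dots,X_d)$ has a Lebesgue density and $d\ge2$. A *fit* on a DAG $\mathcal G$ is a vector $F=(F_1,\dots,F_d)$ in which $F_j$ is a Borel function of the parents $X_{\mathbf{PA}_j}$. For a source, $F_j$ is constant. The residuals are $R=X-F(X)$. In a *network fit*, each $F_j$ is a ReLU network of arbitrary size.

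The graph $\mathcal G$ *carries an ANM* if some fit $f$ has independent residuals $\varepsilon_j$. We call the $f_j$ mechanisms. The model is *identifiable with graph $\mathcal G_0$* if $\mathcal G_0$ carries an ANM and every DAG that carries one contains $\mathcal G_0$.

**Notations:** We write $\mathcal G\ge\mathcal G_0$ for containment, $|\mathcal G|$ for the number of edges, and $\Rightarrow$ for weak convergence. The *star* $\mathcal S_h$ has the $d-1$ edges $h\to j$, $j\ne h$.

**Dependence measures.** The loss is $L(F)=\mathrm{DM}(\text{law of }R)$. Its sample version $\hat L_n$ uses the empirical law of $n$ i.i.d. observations.

**Assumption 2.1.** DM is nonnegative and translation invariant. If $\rho_k\Rightarrow\rho$ and $\rho$ has atomless marginals, then $\mathrm{DM}(\rho_k)\to0$ if and only if $\rho$ is a product law.

We assume this throughout. It holds for Gaussian-kernel dHSIC with fixed or median bandwidths (Lemma B.1), for which $\hat L_n$ is the usual V-statistic.

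**Identifiability gaps.** Arbitrarily large residuals could drown any dependence, so we constrain their size. A *weight* is $w(t)=e^{\omega(|t|)}$, where $\omega\ge0$ is continuous, concave and unbounded, with $\omega(0)=0$. Thus $w(s+t)\le w(s)w(t)$. Taking infima over network fits on $\mathcal G$, define

$$\Delta_w(\mathcal G,B)=\inf\{L(F):\max_jEw(R_j)\le B\},\qquad \Delta_\infty(\mathcal G,B)=\inf\{L(F):\max_j\|F_j\|_\infty\le B\}.$$

The gap of $\mathcal G$ *closes under $w$* if $\Delta_w(\mathcal G,B)=0$ for some finite $B$. The choice $w(t)=(1+|t|)^2$ amounts to a bound on the mean squared error. We also need

$$I(w)=\int_1^\infty\frac{\omega(t)}{t^2}\,dt.$$

This integral is finite for polynomial weights and for $e^{|t|^\alpha}$ with $0<\alpha<1$. It is infinite for exponential weights.

*Example* 2.2. Let $X_1,\varepsilon_2,X_3$ be independent standard normal variables and let $X_2=X_1+\varepsilon_2$. Let $Z_k$ be the normal quantile of the fractional part of $kX_3$. On $1\leftarrow3\to2$, take $F=(Z_k,-Z_k,0)$. The residuals converge in law to $(X_1-Z,X_2+Z,X_3)$, where $Z$ is standard normal and independent of $X$. This Gaussian vector has independent coordinates. The loss therefore tends to zero on a graph that omits the only true edge.

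## 3. Identifiability gaps of dependence measures

In this section, we determine how far Example 2.2 extends beyond Gaussian data and irrelevant hubs. The proofs are in Appendices C.1–C.4.

### 3.1. Moment constraints

**Theorem 3.1.** *Let $w$ be a weight and let $q=d-1$.*

1. *Suppose that $I(w)<\infty$ and $Ew(X_j)<\infty$ for all $j$. The gap of $\mathcal S_h$ closes under $w$ if and only if there are a Borel map $c:\mathbb R\to\mathbb R^q$ and numbers $a_s\ge0$ with $\sum_{s\in\mathbb Z}w(s)a_s<\infty$ such that, almost surely,*
$$P\big(X_{-h}-c(X_h)\in l+[0,1)^q\mid X_h\big)\le\prod_{i=1}^qa_{l_i}\qquad\text{for all }l\in\mathbb Z^q.\tag{1}$$
2. *The equivalence fails for every weight with $I(w)=\infty$. Specifically, let $X_2=X_1^2+\varepsilon_2$, with $X_1,\varepsilon_2$ independent and uniform on $[0,1]$. Then (1) holds for $h=2$, but $\Delta_w(\mathcal S_2,B)>0$ for every $B$.*

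Condition (1) only controls conditional tails. It says nothing about causal structure, and it holds widely.

**Corollary 3.2.** *Let $I(w)<\infty$.*

1. *In an ANM with bounded mechanisms and $Ew(\varepsilon_j)<\infty$ for all $j$, the gap of $\mathcal S_h$ closes for every source $h$ of the true DAG.*
2. *If the noise log-densities are also Lipschitz on $\mathbb R$, as for Student $t$ noise, it closes for every node $h$.*
3. *The gap of a DAG closes for all bounded $X$ if and only if the DAG contains some $\mathcal S_h$.*

The benchmarks in Section 5.1 of Yao et al. use sigmoid networks as mechanisms, with Gaussian, lognormal or $t(3)$ noise. Part 1 covers all of them with $w(t)=(1+|t|)^2$. Every ordering that begins with a true source thus has infimal loss zero at bounded mean squared error. With $t(3)$ noise, every ordering does.

### 3.2. Bounded outputs

A stronger safeguard is to clip the network outputs at a fixed level. Its effect depends on the dimension.

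**Theorem 3.3.**

1. *Let $d=2$ and $Ee^{t|X_1|}<\infty$ for all $t$. Suppose that the density of $X_2$ is positive exactly on an open interval, and that the law $P_y$ of $X_1$ given $X_2=y$ is weakly continuous there. If $2\to1$ carries no ANM, then $\Delta_\infty(2\to1,B)>0$ for every $B$.*
2. *Let $X_1\in[0,1]$ and $X_2=f(X_1)+\varepsilon_2$, where $f$ is bounded, $f(X_1)$ is not almost surely constant, and $\varepsilon_2$ is independent standard Laplace noise. For this pair, $\Delta_\infty(2\to1,B)>0$ for every $B$. Now append a variable $X_3$ independent of the pair, and let $\mathcal G=\{3\to2,\ 3\to1,\ 2\to1\}$. Then $\mathcal G$ carries no ANM, but $\Delta_\infty(\mathcal G,B)=0$ for some finite $B$.*

The second part exploits the fact that the loss compares residuals only with other residuals. With two variables, $R_2$ equals $X_2$ up to a constant. With three, it can converge to a blurred copy of $X_2$, and independence from that copy is easier to achieve.

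### 3.3. Finite-sample consequences

A *sieve* is an increasing sequence of network classes $\mathcal F_n$ such that:

- each class is closed under adding constants;
- their union contains all networks;
- their pseudo-dimensions satisfy $v_n=o(n)$.

Fully connected networks of slowly growing width and depth form a sieve (Bartlett et al., 2019).

We measure sparsity by the number of edges. A penalty on first-layer weights alone would be ineffective for ReLU networks, since rescaling consecutive layers makes it arbitrarily small without changing the function.

A *minimizer* of $\hat L_n(F)+\lambda_n|\mathcal G|$ means a DAG and a fit on it, with components in $\mathcal F_n$, whose value is within $\lambda_n/3$ of the infimum. A statement holds *for slowly vanishing $\lambda_n$* if there is a positive sequence $\lambda_n^*\to0$ such that it holds whenever $\lambda_n^*\le\lambda_n\to0$. We assume that estimators and suprema are measurable.

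**Corollary 3.4.** *Consider an ANM with bounded mechanisms, finite-variance noise and a graph $\mathcal G_0$ with at least $d$ edges. For every sieve and slowly vanishing $\lambda_n$, any minimizer of $\hat L_n(F)+\lambda_n|\mathcal G|$ satisfies*
$$P(\hat{\mathcal G}_n\ge\mathcal G_0)\to0.$$
*This remains true if the search is restricted to fits whose empirical mean squared error is below a sufficiently large constant.*

## 4. Methodology

In this section, we modify the objective so that a gap always exists. The proofs are in Appendix C.5.

### 4.1. A covariance penalty

Artificial noise enters a fitted value and its residual with opposite signs. This suggests the objective

$$J(F)=L(F)+\sum_{j=1}^d\max\{0,-\operatorname{Cov}(R_j,F_j)\}.\tag{2}$$

The added term vanishes at the true mechanisms. It needs no causal ordering and costs $O(nd)$ operations to evaluate.

**Theorem 4.1.** *Let $E\|X\|^2<\infty$. Suppose that square-integrable fits $F^k$ on $\mathcal G$ satisfy $J(F^k)\to0$. Then $\mathcal G$ carries an ANM with mechanisms $m_j=E[X_j\mid X_{\mathbf{PA}_j}]$, and $\operatorname{Var}(F_j^k-m_j)\to0$. In particular, $\inf_FJ(F)>0$ on every DAG that carries no ANM.*

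### 4.2. Consistency

Let $\hat J_n$ be (2) evaluated at the empirical law.

**Theorem 4.2.** *Let $E\|X\|^2<\infty$, let the model be identifiable with graph $\mathcal G_0$, and fix a sieve.*

1. *If $\hat F^n$ is a data-dependent fit on $\hat{\mathcal G}_n$, with components in $\mathcal F_n$, and $\hat J_n(\hat F^n)\to0$ in probability, then $P(\hat{\mathcal G}_n\ge\mathcal G_0)\to1$.*
2. *For slowly vanishing $\lambda_n$, any minimizer of $\hat J_n(F)+\lambda_n|\mathcal G|$ satisfies $P(\hat{\mathcal G}_n=\mathcal G_0)\to1$.*

No convergence, smoothness or uniform bound is assumed for the fitted functions. When both this theorem and Corollary 3.4 apply, the same data, sieve and edge penalty give limiting success probability zero for $L$ and one for $J$.

## 5. Conclusion

Exact independence of residuals identifies the DAG of an identifiable ANM, but approximate independence need not. Under moment constraints, a tail condition alone lets a star approach zero loss. Under output constraints, one irrelevant variable can be enough to close the gap of a reversed edge. Penalizing negative covariance between residuals and fitted values removes both failures.

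## A. Further discussions and limitations

Our negative results concern infima that are not attained on wrong graphs, so they are compatible with the identifiability theorem of Yao et al. They do not apply to two-stage least-squares procedures, or to mutual information, which violates Assumption 2.1.

We do not claim that gradient descent on a small network finds the constructed fits, and we report no experiments. The sample results are asymptotic for fixed $d$, and $\lambda_n^*$ depends on the distribution and the sieve. We have not characterized all distributions for which bounded outputs close the gap.

## B. Preliminary results

**Lemma B.1.** *Gaussian dHSIC satisfies Assumption 2.1 if each bandwidth $\sigma_j$ is fixed, or is a fixed multiple of a median of $|R_j-R_j'|$, where $R'$ is an independent copy. A zero median may be replaced by any positive number.*

*Proof.* Translation invariance is immediate. In terms of characteristic functions, dHSIC is the integral of $|\hat\rho(t)-\prod_j\hat\rho_j(t_j)|^2$ against $N(0,\operatorname{diag}(\sigma_j^{-2}))$.

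If $\rho_k\Rightarrow\rho$ with atomless limiting marginals, the bandwidths eventually lie in a compact subset of $(0,\infty)$. The integrating densities then lie between positive multiples of two fixed Gaussian densities. By dominated convergence, the integral tends to zero exactly when $\hat\rho$ factorizes. ∎

The conditional law of $X_j$ given $X_{-j}$ has a density. Dominated convergence therefore gives

$$\kappa(\delta):=\max_jE\sup_tP(|X_j-t|\le\delta\mid X_{-j})\to0\qquad(\delta\to0).$$

Since $F_j$ is a function of $X_{-j}$, every fit satisfies

$$P(|R_j-t|\le\delta)\le\kappa(\delta).\tag{3}$$

**Lemma B.2.** *Let $F^k$ be fits with tight residuals and $L(F^k)\to0$. Along a subsequence, $(X,F^k)\Rightarrow(X,\Phi)$, where $X-\Phi$ has independent coordinates, with laws $\mu_j$.*

*If the graph is $\mathcal S_h$, let $P_y$ and $\nu_y$ be the laws of $X_{-h}$ and $-\Phi_{-h}$ given $X_h=y$. Then, for almost every value $y$ of $X_h$,*
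$$P_y*\nu_y=\bigotimes_{j\ne h}\mu_j.\tag{4}$$

*Proof.* Prokhorov's theorem gives the subsequence. By (3), the limiting residuals are atomless. By Assumption 2.1, they are independent.

For integrable $u$ and bounded continuous $g$, we have $E[u(X)g(F^k)]\to E[u(X)g(\Phi)]$, by approximating $u$ in $L^1$ with bounded continuous functions. For the star, take $u=a(X_h)\{b(X)-E[b(X)\mid X_h]\}$ with $a,b$ bounded. The left side is zero, so $\Phi$ and $X$ are conditionally independent given $X_h$. As $\Phi_h$ is constant, $X_{-h}-\Phi_{-h}$ is independent of $X_h$. This gives (4). ∎

The next lemma is a network version of the standard approximation of random maps by deterministic ones.

**Lemma B.3.** *Fix a DAG and a node $h$. Let $U$ be uniform on $[0,1]$ and independent of $X$. Let $\Phi_j=\Gamma_j(X_{\mathbf{PA}_j},U)$, where $\Gamma_j$ is Borel and depends on $U$ only if $h\in\mathbf{PA}_j$. There are network fits with $(X,F^k)\Rightarrow(X,\Phi)$, and they can be chosen as follows.*

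- *If all $|\Gamma_j|\le B$, then all $|F_j^k|\le B$.*
- *If all $Ew(X_j)$ and $Ew(X_j-\Phi_j)$ are finite, then $\sup_{j,k}Ew(X_j-F_j^k)<\infty$.*

*If $X-\Phi$ has independent coordinates, then $L(F^k)\to0$.*

*Proof.* First replace $\Gamma_j$ by $\Gamma_j1\{|\Gamma_j|\le K\}$, which converges pointwise as $K\to\infty$. The new residual has $w$-moment at most $Ew(X_j-\Phi_j)+Ew(X_j)$. In the bounded case, simply take $K=B$.

For fixed $K$, make three successive approximations.

1. By Lusin's theorem, approximate each function in probability by a continuous function of the same arguments, bounded by $K$.
2. Replace $U$ by the fractional part $U_k$ of $kX_h$. We have $(X,U_k)\Rightarrow(X,U)$, because the Riemann–Lebesgue lemma gives $Ee^{it\cdot X+2\pi i\ell kX_h}\to0$ for every integer $\ell\ne0$.
3. Approximate the resulting function of $X_{\mathbf{PA}_j}$ in probability by a network, using Lusin's theorem and uniform approximation on compact sets. A further ReLU layer clips it to $[-K,K]$.

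In each step the joint law with $X$ converges. The $w$-moments of the residuals also converge, since their integrands are bounded by $w(K)w(X_j)$. A diagonal choice gives the required sequence. The last claim follows from (3) and Assumption 2.1. ∎

Our main tool shows that a whole family of laws divides a single product law.

**Lemma B.4.** *Let $I(w)<\infty$, and let $a_s\ge0$ satisfy $\sum_sw(s)a_s<\infty$. There is a probability density $\mu$ on $\mathbb R$, with $\int w\mu<\infty$, that has the following property. For every probability law $P$ on $\mathbb R^q$ satisfying*
$$P(l+[0,1)^q)\le\prod_ia_{l_i}\qquad(l\in\mathbb Z^q),$$
*there is a probability density $\nu_P$, depending measurably on $P$, with $P*\nu_P=\mu^{\otimes q}$.*

*Proof.* We proceed in four steps.

*Step 1: band-limited kernels.* We use a classical product construction (cf. Ingham, 1934). Choose a positive, continuous, nondecreasing $\theta\to\infty$ slowly enough that

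$$\Omega(t)=\theta(t)\{\omega(t)+\log(1+t)\}$$

satisfies $\int_1^\infty\Omega(t)t^{-2}dt<\infty$. Put $t_r=\Omega^{-1}(r)$ for integers $r\ge1$. Then

$$T:=3\sum_r t_r^{-1}=3\int_{t_1}^\infty\lfloor\Omega(t)\rfloor t^{-2}dt<\infty.$$

The function

$$\psi(x)=\prod_r\frac{\sin(3x/t_r)}{3x/t_r}$$

is the characteristic function of a sum of independent uniform variables, supported in $[-T,T]$. Hence $|\psi|\le1$ and $|\psi'|\le T$. Each factor with $t_r\le|x|$ has modulus at most $1/3$, so $|\psi(x)|\le e^{1-\Omega(|x|)}$.

Define

$$\phi=\frac{\psi^2}{\int\psi^2},\qquad \xi(x)=\psi(x)^2\,\frac{\sin4Tx}{\pi x},\qquad \chi(x)=\sup_{|y|\le1}(|\xi|+|\xi'|)(x+y).$$

The Fourier transform of $\phi$ is supported in $[-2T,2T]$. That of $\xi$ is the convolution of $1_{[-4T,4T]}$ with a probability law on $[-2T,2T]$, so it equals one on $[-2T,2T]$. Thus $\xi*\phi=\phi$.

Write $u_b(x)=u(x/b)/b$. For $b\ge1$, we have $\omega(bt)\le b\,\omega(t)$. Since $|\xi|+|\xi'|\le C|\psi|$ and $\theta\to\infty$, both $\int w\phi_b$ and $\int w\chi_b$ are finite.

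*Step 2: a small common majorant.* For an integer $N\ge1$, set

$$b=N^2,\qquad H=\{-N,\dots,N-1\},\qquad A=\sum_sa_s,\qquad \eta=\frac1N+\sum_{s\notin H}a_s,$$

$$g=\chi_b+\sum_sa_s\chi_b(\cdot-s)+\eta^{-1}\sum_{s\notin H}a_s\chi_b(\cdot-s).$$

Then $\int wg<\infty$ and $\int g\le(2+A)\int\chi$. The latter bound does not depend on $N$.

Let $K=\xi_b^{\otimes q}$ and

$$D(x)=(K-P*K)(x)=\int\{K(x)-K(x-y)\}\,P(dy).$$

For $y\in[-N,N)^q$, the mean value theorem bounds the modulus of the integrand by $q(N/b)\chi_b^{\otimes q}(x)\le q\eta\,g^{\otimes q}(x)$.

The complement of this cube has mass at most $q\eta A^{q-1}$. On it, $|K(x)|$ contributes at most $q\eta A^{q-1}g^{\otimes q}(x)$, while $|K(x-y)|$ contributes at most

$$\sum_{l\notin H^q}\prod_ia_{l_i}\chi_b(x_i-l_i)\le q\eta\,g^{\otimes q}(x).$$

Hence $|D|\le q\eta(2+A^{q-1})g^{\otimes q}$. Since $\eta\to0$ and $\int g$ stays bounded, we can fix $N$, independently of $P$, so that the density $\gamma=g/\int g$ satisfies

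$$|D|\le\tfrac13\,2^{-q}\gamma^{\otimes q}.\tag{5}$$

*Step 3: the target density.* Put

$$\mu=\sum_{r\ge0}2^{-r-1}\gamma^{*r}*\phi_b.$$

Then $\gamma*\mu\le2\mu$ and $\xi_b*\mu=\mu$.

Choose $M$ with $\int_{|x|>M}w\gamma\le1/2$. The inequality

$$w(x_1+\dots+x_r)\le w(rM)\prod_{i:|x_i|>M}w(x_i)$$

gives $\int w\,\gamma^{*r}\le w(rM)(3/2)^r$. Concavity and $I(w)<\infty$ imply $\omega(t)=o(t)$. Therefore $\sum_r(3/4)^rw(rM)<\infty$, and $\int w\mu<\infty$.

*Step 4: division.* Write $\bar\mu=\mu^{\otimes q}$. By (5), $|D|*\bar\mu\le\bar\mu/3$. The series

$$\nu_P=\sum_{r\ge0}D^{*r}*\bar\mu$$

therefore converges, with $\bar\mu/2\le\nu_P\le3\bar\mu/2$. Since $K*\nu_P=\nu_P$,

$$P*\nu_P=P*K*\nu_P=\nu_P-D*\nu_P=\bar\mu.$$

Integrating gives $\int\nu_P=1$. The series also shows measurability in $P$. ∎

## C. Proofs and discussions

### C.1. Theorem 3.1

*Sufficiency.* Apply Lemma B.4 to the laws of $X_{-h}-c(y)$ given $X_h=y$, obtaining densities $\nu_y$. Every probability kernel into $\mathbb R^q$ can be sampled by a Borel function of its argument and a uniform variable (Kallenberg, 2002, Lemma 3.22). Choose $\zeta$ so that $\zeta(y,U)\sim\nu_y$, and set

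$$\Phi_h=0,\qquad\Phi_{-h}=c(X_h)-\zeta(X_h,U).$$

Given $X_h$, the vector $X_{-h}-\Phi_{-h}$ has law $\mu^{\otimes q}$. So $X-\Phi$ has independent coordinates with finite $w$-moments, and Lemma B.3 closes the gap.

*Necessity.* A bound on the $w$-moments makes the residuals tight. Lemma B.2 gives (4), and Fatou's lemma gives $\int w\,d\mu_j<\infty$.

Choose an integer $T$ such that $\bigotimes_{j\ne h}\mu_j$ gives mass at least $3/4$ to $[-T,T]^q$. By (4), for almost every $y$ there is an $x$ with $\nu_y([-T,T]^q-x)\ge1/2$. Rounding $x$ gives $c(y)\in\mathbb Z^q$ with

$$\nu_y\big([-T-1,T+1]^q-c(y)\big)\ge\tfrac12.$$

Taking the first such point in an enumeration of $\mathbb Z^q$ makes $c$ Borel. Another use of (4) gives

$$\tfrac12P_y\big(c(y)+l+[0,1)^q\big)\le\prod_{j\ne h}\mu_j([l_j-T-2,\,l_j+T+2]).$$

Thus (1) holds with $a_s=2\sum_{j\ne h}\mu_j([s-T-2,s+T+2])$. Finally,

$$\sum_sw(s)a_s\le2(2T+5)\,w(T+2)\sum_{j\ne h}\int w\,d\mu_j<\infty.$$

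*Part 2.* The variables are bounded, so (1) holds with a finitely supported sequence. Suppose that the gap closes. Then $P_y*\nu_y=\mu_1$ for almost every $y$, with $\int w\,d\mu_1<\infty$.

For $0<y<1$, the law $P_y$ is uniform on $[0,\sqrt y]$, and its characteristic function vanishes at $\pm2\pi/\sqrt y$. By continuity, $\hat\mu_1(t)=0$ for all $|t|\ge2\pi$. Hence $\mu_1$ has a density $u\in L^2$.

A nonzero $u\in L^2$ whose Fourier transform vanishes on a half-line satisfies $\int|\log|u(x)||/(1+x^2)\,dx<\infty$ (Paley & Wiener, 1934, Theorem XII). Almost everywhere,

$$\omega(|x|)=\log(w(x)u(x))-\log u(x)\le w(x)u(x)+|\log u(x)|.$$

Dividing by $1+x^2$ and integrating gives $I(w)<\infty$, a contradiction. ∎

### C.2. Corollary 3.2

For part 1, let $|f_j|\le A$, so that $Ew(X_j)<\infty$. The event $X_j\in[l_j,l_j+1)$ implies $|\varepsilon_j-l_j|\le A+1$. If $h$ is a source, the remaining noises are independent of each other and of $X_h$. Thus (1) holds with $c=0$ and $a_s=\sum_jP(|\varepsilon_j-s|\le A+1)$.

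For part 2, let $p_j$ be the noise densities. The joint density $\prod_jp_j(x_j-f_j)$ lies between $C^{-1}\prod_jp_j(x_j)$ and $C\prod_jp_j(x_j)$ for some $C$. For any $h$, the conditional density of $X_{-h}$ is then at most $C^2\prod_{j\ne h}p_j(x_j)$. This gives (1).

For part 3, bounded data satisfy (1), and a fit on $\mathcal S_h$ is a fit on every supergraph. Conversely, suppose that $\mathcal G$ contains no $\mathcal S_h$. Choose a source $i$ and a node $j\ne i$ that is not its child. Let $X_j=X_i+\varepsilon_j$, where $\varepsilon_j$ and all coordinates other than $X_j$ are independent uniforms.

Every $F_j$ is independent of $(X_i,\varepsilon_j)$, and so is any limit $\Phi_j$. Given $X_i=x$, the law of $X_j-\Phi_j$ is therefore the translate by $x$ of a fixed law. It depends on $x$, while $\Phi_i$ is constant. By Lemma B.2, the gap cannot close. ∎

### C.3. Theorem 3.3

*Part 1.* Suppose that $\Delta_\infty(2\to1,B)=0$. Let $H$ be the interval in the statement. Lemma B.2 gives $P_y*\nu_y=\mu_1$ on a full-measure, hence dense, subset $H_0\subset H$. Here $\nu_y$ is supported in $[-B,B]$, and $\mu_1$ has all exponential moments.

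For $t>0$ and $y\in H_0$,

$$\int e^{t|x|}dP_y\le e^{tB}\int e^{t|x|}d\mu_1.$$

Weak continuity and Fatou's lemma extend this bound to $H$. Write $M_P(z)=\int e^{zx}dP$. The functions $M_{P_y}$ are entire. By uniform integrability and Vitali's theorem, they depend continuously on $y$, uniformly on compact subsets of $\mathbb C$. On $H_0$,

$$M_{P_y}M_{\nu_y}=M_{\mu_1},\qquad |M_{\nu_y}(z)|\le e^{B|z|}.\tag{6}$$

Let $z_0$ be a zero of $M_{\mu_1}$, and choose a closed disc around it containing no other zero. On the boundary, (6) gives $|M_{P_y}(z)|\ge e^{-B|z|}|M_{\mu_1}(z)|>0$. This bound extends from $H_0$ to $H$ by continuity. By Rouché's theorem, the number of zeros of $M_{P_y}$ in the disc is locally constant in $y$, and hence constant on $H$.

For $y\in H_0$, all these zeros lie at $z_0$. By (6), the multiplicity of $z_0$ as a zero of $M_{\nu_y}$ does not depend on $y\in H_0$. Every zero of $M_{\nu_y}$ is a zero of $M_{\mu_1}$, so all the $M_{\nu_y}$ have the same zeros with the same multiplicities.

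These functions have order at most one and value one at the origin. Fix $y_0\in H_0$. Hadamard's factorization theorem gives $M_{\nu_y}(z)=e^{c_yz}M_{\nu_{y_0}}(z)$. Differentiating at zero shows that $c_y$ is real. By (6), each $P_y$ with $y\in H_0$ is a translate of $P_{y_0}$. Thus $X_1-E[X_1\mid X_2]$ is independent of $X_2$, and $2\to1$ carries an ANM.

*Part 2.* Let $|f|\le A$, and let $p$ be the density of $X_1$. Then $P_y(dx)\propto e^{-|y-f(x)|}p(x)\,dx$, which is continuous in $y$. It equals $Q_+\propto e^fp$ for $y\ge A$, and $Q_-\propto e^{-f}p$ for $y\le-A$.

All $P_y$ have the same compact support, and $Q_+\ne Q_-$. They therefore cannot be translates of one law for almost every $y$. An ANM on $2\to1$ or on $\mathcal G$ would make them such translates, so neither graph carries one. Part 1 now gives the claim for the pair.

To close the gap of $\mathcal G$, let $W$ be independent of $X$ and uniform on $[-A-1,A+1]$. Put $Y=X_2+W$. Given $Y=s$, the pair $(X_1,X_2)$ has its original law conditioned on $|X_2-s|\le A+1$. Define

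$$\mathcal E=\{Y\ge0,\ X_2\ge A\}\cup\{Y<0,\ X_2\le-A\},\qquad \alpha(s)=P(\mathcal E\mid Y=s).$$

For $s\ge0$, the conditioning window either lies in $[A,\infty)$ or contains $[A,A+1]$. The case $s<0$ is symmetric. Consequently,

$$\alpha(s)\ge\beta:=\min\{P(A\le X_2\le A+1),\ P(-A-1\le X_2\le-A)\}>0.$$

Given $Y=s$ and $\mathcal E$, the law of $X_1$ is $Q_+$ if $s\ge0$ and $Q_-$ otherwise.

Let $\bar P_s=P(X_1\in\cdot\,,\mathcal E^c\mid Y=s)$, a measure on $[0,1]$ of mass $1-\alpha(s)$. Let $\pi_1$ and $\pi_2$ be uniform on $[0,1/\beta]$ and $[0,1+1/\beta]$. The measure $\bar P_s*\pi_1$ is supported in the second interval and has density at most $\beta(1-\beta)\le\beta/(1+\beta)$. Hence

$$\tau_s=\frac{\pi_2-\bar P_s*\pi_1}{\alpha(s)}$$

is a probability law. Given $(X,W)$, draw $Z$ from

$$\begin{cases}Q_+*Q_-*\pi_1&\text{on }\mathcal E^c,\\ Q_-*\tau_Y&\text{on }\mathcal E\cap\{Y\ge0\},\\ Q_+*\tau_Y&\text{on }\mathcal E\cap\{Y<0\}.\end{cases}$$

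The law of $X_1+Z$ given $Y=s$ is then

$$Q_+*Q_-*\{\bar P_s*\pi_1+\alpha(s)\tau_s\}=Q_+*Q_-*\pi_2,$$

which does not depend on $s$. The construction does not involve $X_3$, so $X_1+Z$, $X_2+W$ and $X_3$ are mutually independent.

Split $U$ into two independent uniforms. Then $W$ can be written as a function of $U$, and $Z$ as a function of $(X_2,U)$. Lemma B.3 applies with $h=3$, $\Phi=(-Z,-W,0)$ and $B=\max\{A+1,\,2+1/\beta\}$. ∎

### C.4. Corollary 3.4

Corollary 3.2 and Lemma B.2 give network fits $F^k$ on a star whose residuals have bounded second moments and converge to an atomless product law.

For fixed $k$, the empirical residual law and its second moments converge almost surely. Choose $k(n)\to\infty$ slowly enough that the components of $F^{k(n)}$ eventually lie in $\mathcal F_n$ and these sampling errors tend to zero in probability. The empirical mean squared error is then below a fixed constant with probability tending to one. By Assumption 2.1, $\hat L_n(F^{k(n)})\to0$ in probability.

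Choose $\lambda_n^*\to0$ with $P(\hat L_n(F^{k(n)})>\lambda_n^*/3)\to0$. If $\lambda_n\ge\lambda_n^*$, comparison with this fit gives

$$\lambda_n|\hat{\mathcal G}_n|\le\lambda_n(d-1+2/3)$$

with probability tending to one. On this event, $|\hat{\mathcal G}_n|<|\mathcal G_0|$. ∎

### C.5. Theorems 4.1 and 4.2

Both theorems follow from one deterministic statement. Fix $\mathcal G$, and let $m_j=E[X_j\mid X_{\mathbf{PA}_j}]$ and $\bar m_j=m_j-EX_j$. Let $T_K$ denote clipping to $[-K,K]$, let $P$ be the law of $X$, and write $Qg=\int g\,dQ$.

**Proposition C.1.** *Let $E\|X\|^2<\infty$. Let $P_k$ be probability laws, and let $F^k$ be fits on $\mathcal G$ that are centered and square-integrable under $P_k$. Suppose that:*

1. *the law of $(x,m(x))$ under $P_k$ converges to that of $(X,m(X))$, weakly and in second moments;*
2. *$P_k[(x_j-m_j)T_K(F_j^k)]\to0$ for all $j$ and all integers $K\ge1$;*
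3. *$\sup_t|(P_k-P)(x_j-F_j^k<t)|\to0$ for all $j$;*
4. *$J(F^k)$, evaluated under $P_k$, tends to zero.*

*Then the $X_j-m_j$ are mutually independent, and $P_k(F_j^k-\bar m_j)^2\to0$.*

*Proof.* Centering and condition 4 give

$$P_k(F_j^k)^2\le P_k(x_jF_j^k)+o(1).\tag{7}$$

By Cauchy–Schwarz, $P_k(F_j^k)^2$ is bounded. Every subsequence thus has a further subsequence along which $(x,m,F^k)\Rightarrow(X,m(X),\Phi)$. Fix one.

The squares of $x_j$ and $m_j$ are uniformly integrable by condition 1. Hence so are $F_j^k$, $x_jF_j^k$ and $m_jF_j^k$, and their expectations converge. In particular, $\Phi_j$ is centered, and it is square-integrable by Fatou's lemma.

Passing to the limit in condition 2 and letting $K\to\infty$ gives $E[(X_j-m_j)\Phi_j]=0$. So (7) becomes

$$\limsup_kP_k(F_j^k)^2\le E[\bar m_j\Phi_j].\tag{8}$$

By (3) and condition 3, the variables $R_j=X_j-\Phi_j$ are atomless. Condition 4 and Assumption 2.1 make them independent.

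We now show $\Phi_j=\bar m_j$ by induction along a topological order. Suppose that this holds for all earlier nodes. The equations $X_i=\bar m_i(X_{\mathbf{PA}_i})+R_i$ then express the earlier variables as functions of the earlier residuals. Therefore $R_j$ is independent of $\bar m_j$, and

$$0=E[R_j\bar m_j]=E\bar m_j^2-E[\Phi_j\bar m_j].$$

This identity also holds at the first node, where $\bar m_j=0$. Together with (8), it gives

$$\limsup_kP_k(F_j^k-\bar m_j)^2\le E[\bar m_j\Phi_j]-2E[\bar m_j\Phi_j]+E\bar m_j^2=0.$$

Fatou's lemma gives $\Phi_j=\bar m_j$ almost surely, completing the induction. The original subsequence was arbitrary, so the convergence holds along the full sequence. ∎

*Proof of Theorem 4.1.* Center the fits, which leaves $J$ unchanged. Apply Proposition C.1 with $P_k=P$. Conditions 1 and 3 are trivial. Condition 2 holds because $F_j^k$ is a function of $X_{\mathbf{PA}_j}$. ∎

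*Proof of Theorem 4.2.* For part 1, let $P_n$ be the empirical law. Center the fits under $P_n$, which keeps them in $\mathcal F_n$. Condition 1 of Proposition C.1 holds almost surely for every DAG.

We use the following standard bound. If a class $\mathcal H$ has pseudo-dimension at most $v$ and is bounded by $K$, and $g$ is a fixed square-integrable function, then

$$E\sup_{u\in\mathcal H}|(P_n-P)(gu)|\le CK\|g\|_{L^2(P)}\sqrt{(v+1)/n}$$

for a universal $C$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

For condition 2, take $g=x_j-m_j$ and $u=T_K(F_j)$, where $F_j\in\mathcal F_n$ depends only on the parents. Clipping does not increase pseudo-dimension, and $P(gu)=0$. For condition 3, take $g=1$ and the indicators of $\{x_j<F_j(x)+t\}$. These sets have VC dimension at most $v_n$, since $F_j+t\in\mathcal F_n$. As $v_n=o(n)$, both conditions hold uniformly over fits, in probability.

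There are finitely many graphs and countably many $K$. Every subsequence therefore has a further subsequence along which all these suprema, and $\hat J_n(\hat F^n)$, tend to zero almost surely. By Proposition C.1, any graph selected infinitely often along it carries an ANM, and so contains $\mathcal G_0$. This proves part 1.

For part 2, the true mechanisms are square-integrable, because $f_j$ and $\varepsilon_j$ are independent with square-integrable sum. Choose network fits $F^k$ on $\mathcal G_0$ converging to $f$ in $L^2$. Their residual laws converge to a product law, and their covariance penalties tend to zero.

The diagonal argument of Appendix C.4 gives $k(n)$ and $\lambda_n^*\to0$ such that $F^{k(n)}$ is eventually admissible and $P(\hat J_n(F^{k(n)})>\lambda_n^*/3)\to0$. If $\lambda_n^*\le\lambda_n\to0$, then with probability tending to one, any minimizer satisfies

$$\hat J_n(\hat F^n)+\lambda_n|\hat{\mathcal G}_n|\le\lambda_n(|\mathcal G_0|+2/3).$$

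Hence $\hat J_n(\hat F^n)\to0$ in probability, and $|\hat{\mathcal G}_n|\le|\mathcal G_0|$ with probability tending to one. Together with part 1, this gives $P(\hat{\mathcal G}_n=\mathcal G_0)\to1$. ∎
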